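# Making logic programs complete with the cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prolog may miss answers of a logic program, because it never leaves an infinite branch. The cut is usually regarded as a second cause of missing answers. We show that it cures the first one. Every definite program can be transformed into a program with three cuts and no built-in predicates which, for every atomic query, reproduces each success of the original LD-tree exactly once. An answer that depth-first or breadth-first search reaches in $n$ steps is produced in $n\log^{O(1)}n$ steps, and termination is preserved. Each step either performs a head unification of the original program or takes constant time. No such transformation exists without the cut. Over an alphabet with infinitely many constants, we give a four-clause program whose correct definite replacements, if complete for the most general query, terminate for no query for its predicate. They also need exponential time for some ground queries that the original answers in linear time.

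## 1 Introduction

SLD-resolution is complete, and Prolog is not. Its depth-first search cannot reach an answer that lies to the right of an infinite branch. This is commonly explained as a trade of completeness for efficiency. We ask whether the trade is necessary. Can one rewrite a program so that Prolog finds all its answers, without slowing down the computations that already worked?

Our starting point is Drabent's work on completeness of programs with the cut [Dra16]. It describes a computation by a pruned LD-tree, consisting of the nodes that Prolog actually visits, and gives a sufficient condition for such a tree to contain all the required answers. The condition applies only to finite trees. We adopt this semantics and this notion of completeness. We deal also with infinite trees, and we construct complete programs instead of verifying given ones.

There are several known remedies for the incompleteness of depth-first search. Iterative deepening [Kor85, Sti88] can be written as a definite program. It may be quadratically slower than breadth-first search and exponentially slower than depth-first search, and its definite version does not terminate. Interleaving search [KSFS05, HFBM18] and other fair search rules [HML24] change the way programs are executed. The closest algorithm to ours is the budgeted search of Helmert et al. [HLL+19], which comes within a logarithmic factor of breadth-first search. It relies on a node counter that survives backtracking.

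Definite clauses with the cut offer no such counter, no suspended computations, and no built-in copying of terms. Bindings are undone only by failure, and failure also erases whatever has been computed since the last choice. One can still store derivations as lists of clause numbers and replay them from the root, but this squares the running time in the worst case.

Our main result (Theorem 5.4) is that completeness can nevertheless be obtained at a polylogarithmic overhead. For any definite program and any atomic query, the transformed program is complete, terminates whenever the original does, and keeps up with depth-first and breadth-first search simultaneously. It has the same declarative meaning as the original. Its core is a method of counting the nodes of a search tree, and of locating the $n$-th one, in nearly linear time with no memory other than the stack of alternatives.

We also prove that the cut cannot be dispensed with (Theorem 4.1). For definite programs over an alphabet with infinitely many constants, completeness can force both an exponential slowdown and a total loss of termination. This lower bound applies to all definite programs for the given relation, whatever auxiliary predicates they use.

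A tension between termination and complete enumeration appears in the pure arithmetic of Kiselyov et al. [KBFS08]. Their predicates have strong termination properties, but depth-first search may enumerate only part of an infinite set of solutions. Ways of avoiding common uses of the cut are studied in [DW90, NK16]. Asymptotic separations between language features are known for functional languages [Pip97, HLL20]. We know of no earlier bounds of this kind on the cost of completeness in Prolog.

Three ideas in our construction are borrowed. Doubling a node budget and searching for a matching depth bound comes from [HLL+19]. Exploring two parts in turn, so as to pay only for the smaller, is as in [ES81]. The recursion from $n$ to $\sqrt n$ is in the style of [vEB77].

Section 2 fixes the notation. Section 3 defines the cost of a computation and shows how the cut carries information across backtracking. Section 4 states the lower bound and Section 5 presents the transformation. Section 6 contains examples. The proofs for Sections 4 and 5 are in the Appendix.

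## 2 Preliminaries

We use the terminology of [Apt97, Dra16]. A *program* is a finite sequence of definite clauses whose bodies may contain the cut. A *definite program* has no cuts. There are no built-in predicates. The alphabet has infinitely many constants, and any other auxiliary symbols we need. As in Prolog, atoms may also be used as terms. The least Herbrand model of $P$, with the cut read as true, is denoted by $\mathcal M_P$.

For an ordered tree $T$, the sequence $seq(T)$ lists its nodes in preorder, omitting those to the right of an infinite branch. Executing a cut removes the untried alternatives of the call that introduced it and of all the later calls. The *pruned LD-tree* $pruned(T)$ consists of the nodes of the LD-tree $T$ that Prolog visits; see [Dra16, Section 3] for the formal definition. For a definite program these are the nodes of $seq(T)$. A cut in a clause affects only the call to which that clause was applied, so calls can be analysed separately.

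A *specification* is a set $S$ of ground atoms. A (pruned) LD-tree with an atomic root $Q$ is **complete** w.r.t. $S$ if every ground instance of $Q$ belonging to $S$ is an instance of a computed answer of the tree. A program *terminates* for $Q$ if the pruned LD-tree for $Q$ is finite.

We write $\tilde O(n)$ for $O(n\log^c 2n)$, where $c$ is an absolute constant. The constant factor may depend on the program, but never on the query.

## 3 Search with the cut

### 3.1 Measuring computations

We call each node of a pruned LD-tree a *step*. An answer is produced *within $n$ steps* if its success node is among the first $n$ nodes in preorder.

**Definition 3.1.** Let $x$ be a node of the LD-tree $T$ of a definite program. By $\mathit{df}(x)$ we mean the position of $x$ in $seq(T)$, counted from 1, or $\infty$ if $x$ does not occur there. By $\mathit{bf}(x)$ we mean the number of nodes of $T$ whose depth is at most that of $x$.

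Up to constant factors, these are the numbers of steps that depth-first and breadth-first search need to reach $x$.

For an upper bound, counting steps is not enough. A program could collect the equations of a whole derivation and solve them in one expensive step. So we call a step *light* if, with terms represented by shared pointers, it inspects a bounded number of symbols, binds a bounded number of variables, and needs no occur-check. This includes its failed attempts to apply a clause. All the steps that our transformation adds will be light.

### 3.2 Passing a number across backtracking

It is convenient to abstract from LD-trees.

**Definition 3.2 (presented tree).** A term $V_0$ and a procedure $edge$ *present* a binary tree as follows. The root is labelled by $V_0$. For a node labelled $V$ and a direction $D\in\{l,r\}$, the query $edge(D,V,W)$ is required to terminate with at most one success. If it succeeds then the value of $W$ labels the $D$-child of the node. Otherwise there is no such child.

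A call of $edge$ counts as one step. It may instantiate variables of $V$, so we return to a parent only by backtracking.

**Definition 3.3 (walk).** A *walk* is a deterministic recursive procedure on ground data (numbers, lists) which has a *current node* in a presented tree. It may use three operations, where $A$ is a walk.

- $move(D)$ goes to the $D$-child and returns 1. If there is no such child, it stays and returns 0.
- $attempt(A)$ runs $A$, which returns $yes(R)$ or $no$, and returns the same. In the case of $no$ the current node is restored.
- $probe_m(A)$ runs $A$, which returns a number $k\in\{0,\dots,m\}$. It restores the current node and returns $k$.

A walk is *stationary* if all its moves are made within probes.

We represent a walk by a procedure `run(C,V,W,R)`. The ground term `C` names the walk and its arguments, `V` and `W` are the initial and the final node, and `R` is the result. The three operations are implemented below, with the numbers of a probe written in unary.

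```prolog
move(D,V,W,1) :- edge(D,V,W), !.
move(_,V,V,0).

attempt(C,V,W,yes(R)) :- run(C,V,W,R1), accept(R1,R), !.
attempt(_,V,V,no).
accept(yes(R),R).

probe(M,C,V,K)     :- ladder(s(M),C,V,R), accept(R,K).
ladder(0,C,V,R)    :- run(C,V,_,K), pass(drop(K),R).
ladder(s(M),C,V,R) :- ladder(M,C,V,R1), !, pass(R1,R).
ladder(s(M),_,_,yes(M)).
pass(drop(s(K)),drop(K)).
pass(yes(K),yes(K)).
```

Informally, a probe prepares one alternative for each possible result. Having computed $k$, it cuts away $k$ alternatives and fails into the next one.

**Lemma 3.4.** Any finite family of walks is implemented by these clauses together with cut-free ones. The pruned tree of a call representing a terminating run is finite and has exactly one success. A stationary walk leaves the variables of its node uninstantiated. Apart from running $A$, the operations $move$ and $attempt$ take $O(1)$ steps, and $probe_m$ takes $\tilde O(m+1)$ steps. All steps other than the calls of $edge$ are light.

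*Proof.* Sequencing is expressed by conjunction, and case distinction by mutually exclusive clause heads. Data are processed one constructor at a time, and results are received in new variables, so the steps are light. Numbers are kept in binary, and converted to and from unary at probes.

We proceed by induction on the length of the run. Only probes need an argument. Let $A$ return $k$, and write $L_j$ for the call of `ladder` with first argument $j$. By induction on $j$:

- For $j<k$, the only answer of $L_j$ is $drop(k-1-j)$.
- $L_k$ fails, because `pass` rejects $drop(0)$. If $k>0$, its remaining clause has been cut away.
- The only answer of $L_{k+1}$ is $yes(k)$. It comes from the last clause of `ladder`, on a branch that contains no step of $A$.
- For $j>k+1$, the call $L_j$ passes on this answer and has no other.

As $k\le m$, the call $L_{m+1}$ returns $yes(k)$. The walk $A$ is run once. ∎

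The *cost* of a walk is the size of this pruned tree. Since each call has one success, the costs of consecutive calls add up. The arithmetic we use on numbers of size $n^{O(1)}$ costs $\log^{O(1)}2n$ per operation.

Note that a probe pays for the *range* of the number it returns. Returning a node counter by a probe at each backtracking would therefore cost a quadratic number of steps.

## 4 Completeness in the absence of the cut

Consider the program EVAL, which evaluates positive Boolean formulae. Each constant other than `true` is treated as false.

```prolog
t(true).
t(or(X,Y))  :- t(X).
t(or(X,Y))  :- t(Y).
t(and(X,Y)) :- t(X), t(Y).
```

It terminates for all ground queries. Its pruned tree for $t(X)$ is not complete, as the last two clauses are never tried.

**Theorem 4.1 (the cut is needed).** There is a constant $\varepsilon>0$ for which the following holds, over an alphabet with infinitely many constants. Let $P'$ be a definite program such that each $t$-atom of $\mathcal M_{P'}$ is in $\mathcal M_{\rm EVAL}$. Assume that the pruned LD-tree for $P'$ and $t(X)$ is complete w.r.t. $\mathcal M_{\rm EVAL}$. Then:

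1. $P'$ terminates for no query $t(s)$, ground or not.
2. There are infinitely many ground terms $s$ such that EVAL answers $t(s)$ within $O(|s|)$ steps, while $P'$ makes at least $2^{\varepsilon|s|}$ steps before its first answer to $t(s)$.

Here $|s|$ is the number of symbols of $s$.

The reason is that a definite program explores its derivations in a single order, common to all queries. A more instantiated query only deletes some of them. Completeness forces each required derivation to have a finite position in this order. We use this to place a large failing search in front of an easy success.

The exponential bound is optimal up to the constant in the exponent. An answer found by Prolog within $n$ steps has depth below $n$, so iterative deepening finds it in $2^{O(n)}$ steps.

## 5 Completeness by means of the cut

For a node $x$ of a presented tree, let $|x|\in\mathbb N\cup\{\infty\}$ be the size of its subtree. Let $x[0]=x,x[1],x[2],\dots$ be the preorder sequence of this subtree. So $x[n]$ exists iff $n<|x|$, and we call $n$ its *number*. In the next two lemmas $x$ is the current node.

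**Lemma 5.1 (counting).** There is a stationary walk $count(n)$ which, for $n\ge1$, returns $\min(|x|,n)$ at cost $\tilde O(n)$.

**Lemma 5.2 (splitting).** There is a stationary walk $split(n)$ which, for $1\le n<|x|$, returns at cost $\tilde O(n)$ a triple $(q,D,p)$ such that $x[q]$ and $x[p]$ lie on the path from $x$ to $x[n]$, the node $x[p]$ is the $D$-child of $x[q]$, and $q<\lceil n/2\rceil\le p$.

The *level* of a node of a presented tree is the number of left edges on the path from the root to it. We define $\mathit{df}$ and $\mathit{bf}$ as before, with level in place of depth.

**Proposition 5.3 (enumeration).** There is a fixed program ENUM, with three cuts, which has the following properties for any presented tree $B$ with root $V_0$.

- The pruned tree for $enum(V_0,W)$ has exactly one success for each node $z$ of $B$, and no other. This success binds $W$ to the label of $z$, and instantiates $V_0$ as the calls of $edge$ leading to $z$ do.
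- It occurs within $\tilde O(\min(\mathit{df}(z),\mathit{bf}(z)))$ steps.
- If $B$ is finite then the pruned tree has $\tilde O(|B|)$ nodes.
- All steps other than the calls of $edge$ at nodes of $B$ are light.

Now let $P$ be a definite program with clauses $C_1,\dots,C_k$. The program $\widehat P$ consists of ENUM (with its predicates named apart from those of $P$) and of the clauses

$$
\begin{array}{ll}
edge(l,\ v(i,[H|G]),\ v(1,[B_1,\dots,B_m|G])). & \text{for each } C_i=H\gets B_1,\dots,B_m,\\
edge(r,\ v(i,G),\ v(i{+}1,G)). & \text{for } 1\le i<k,\\
p(\vec X)\gets enum(v(1,[p(\vec X)]),W),\ done(W). & \text{for each predicate } p \text{ of } P,\\
done(v(1,[\,])).
\end{array}
$$

Here $1,\dots,k$ are constants, $G$ is a new variable, and $\vec X$ is a tuple of distinct variables.

**Theorem 5.4 (completeness).** Let $P$ be a definite program, $Q$ an atomic query for a predicate of $P$, and $T$ the LD-tree for $P$ and $Q$, finite or not. Let $\widehat T$ be the pruned LD-tree for $\widehat P$ and $Q$.

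1. The success nodes of $T$ and of $\widehat T$ are in a one-to-one correspondence which preserves computed answers up to renaming. In particular, $\widehat T$ is complete w.r.t. every $S\subseteq\mathcal M_P$.
2. The answer of a success node $x$ of $T$ is produced by $\widehat P$ within $\tilde O(\min(\mathit{df}(x),\mathit{bf}(x)))$ steps.
3. If $T$ is finite then $\widehat T$ has $\tilde O(|T|)$ nodes.
4. Each step of $\widehat T$ is light, except that it may try one unification of the selected atom of a node of $T$ with a clause head of $P$.
5. $\mathcal M_{\widehat P}$ and $\mathcal M_P$ contain the same atoms for the predicates of $P$.

By the last item, correctness of $\widehat P$ does not depend on its cuts. They only steer the search.

**Additional comments.** A conjunctive query $Q$ is handled by first adding to $P$ a clause $q(\vec X)\gets Q$, where $q$ is new and $\vec X$ lists the variables of $Q$.

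ENUM never inspects the label of a node. Hence $\widehat P$ uses Prolog's own unification, and works for queries containing function symbols that do not occur in $P$.

We have not optimized the exponent hidden in $\tilde O$, and we claim no space bound beyond the one implied by the number of steps.

## 6 Examples

**Example 6.1.** Consider the program

```prolog
nat(s(X)) :- nat(X).
nat(0).
```

For $nat(X)$ Prolog produces no answer. The LD-tree has at most two nodes at each depth. So the transformed program produces the answers for $0,\dots,n$, each once, within $\tilde O(n)$ steps in total.

**Example 6.2.** Here one branch of the tree suddenly becomes bushy.

```prolog
q(N) :- a(N).     a(s(N)) :- a(N).     b(s(N)) :- b(N).
q(N) :- b(N).     a(0) :- a(0).        b(0).
                  a(0) :- a(0).
```

The tree for $q(s^n(0))$ has a single success $x$, at depth $n+2$. We have $\mathit{df}(x)=\infty$ and $\mathit{bf}(x)=2n+6$. Iterative deepening with unit increments takes $\Theta(n^2)$ steps. With depth bounds $1,2,4,\dots$ it takes $\Omega(2^n)$ steps when $n$ is a power of two. The transformed program answers within $\tilde O(n)$ steps.

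**Example 6.3.** Let $P$ be EVAL. Then $\widehat P$ is complete for $t(X)$ and terminates for every ground query. It answers the queries of Theorem 4.1(2) within $\tilde O(|s|)$ steps. By that theorem, a correct definite program with the first of these three properties has neither of the other two.

## 7 Conclusion

For definite programs run by Prolog, the conflict between completeness and efficiency is real and can be exponential. Three cuts reduce the price of completeness to a polylogarithmic factor, for every definite program and atomic query. We leave open whether this factor can be made constant, whether the source program may itself contain arbitrary cuts, and whether the lower bound persists in the presence of constraints such as `dif/2`.

## A Appendix

We first prove the two lemmas of Section 5, then Proposition 5.3 and Theorem 5.4, and finally Theorem 4.1.

### A.1 Counting

*Proof of Lemma 5.1.* Outline: subtrees smaller than about $\sqrt n$ are counted recursively on the way down. A running total has to cross backtracking only at nodes with two large subtrees. There are $O(\sqrt n)$ such nodes, so each can afford a probe of range $O(\sqrt n)$. Three passes with this range determine the result.

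A missing child has size 0. Let $count_D(n)$ be

$$probe_n(\text{if } move(D)=1 \text{ then } count(n) \text{ else } 0).$$

Put $count(0)=0$. For $1\le n\le4$, let $count(n)=\min(n,\,1+count_l(n-1)+count_r(n-1))$. From now on let $n>4$ and $w=\lceil\sqrt n\,\rceil<n$.

A node is a *fork* if both its subtrees have at least $w$ nodes. A *race* at a node computes $count_l(h)$ and $count_r(h)$ for the powers of two $h<w$ in increasing order, and then for $h=w$. It stops as soon as a result is smaller than $h$. So it either recognizes a fork, or finds a side with the smaller subtree, together with the size $s<w$ of that subtree. Put $\mu=w$ in the first case and $\mu=s$ in the second. The last $h$ is at most $\max(1,2\mu)$. Hence the arguments of all the calls in the race sum to at most $12(\mu+1)$.

The following walk is used in three modes, which differ in a function $\rho$. In the *rounding mode*, $\rho(a)=w\lfloor a/w\rfloor$ for $a<n$, and $\rho(a)=\top$ if $a\ge n$ or $a=\top$. In the other two modes, $\rho(a)$ is $a\bmod 2w$ and $a \bmod (2w+1)$, respectively. In each mode $\rho$ has at most $2w+1$ values, which we code by $0,\dots,2w$ in probes.

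```text
sweep(a,j):
    if the mode is rounding and a + j·w ≥ n then return ⊤
    race
    if the node is not a fork, with a smaller side of size s, then
        a := a + 1 + s
        if move(the other side) = 1 then return sweep(a,j) else return a
    else
        a := probe( move(l); ρ(sweep(a+1,j+1)) )
        if a = ⊤ then return ⊤
        move(r); return sweep(a,j)
```

Call a node *accounted* once it has been added to the total, either by itself or as part of a smaller side. Let $A$ be the number of nodes accounted so far in a run of $sweep(0,0)$. No node is accounted twice, and a call that does not return $\top$ accounts its whole subtree. The argument $j$ is the number of forks whose left call is in progress. Their right subtrees are disjoint and not yet accounted, so $A+jw\le|x|$.

We claim:

> (∗) At least $w$ nodes are accounted before the first application of $\rho$ to a number at a fork, and between any two consecutive such applications.

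Indeed, such an application ends the left call of a fork. If no earlier application occurred within this call, then the whole left subtree has been accounted since the previous one. Otherwise the previous application belongs to a fork inside this left subtree, and the right subtree of that fork has been accounted since then.

Consider the rounding mode. By (∗), each rounding is applied to a multiple of $w$ plus a gain $g\ge w$. It retains $w\lfloor g/w\rfloor\ge g/2$ of that gain. So the running total always satisfies $A/2\le a\le A$. A race starts only when $a<n$, hence when $A<2n$, and it increases $A$ by at least 1 and at most $w$. Thus the run terminates, even in an infinite tree. If $\rho(sweep(0,0))=\top$ then $|x|\ge n$. Otherwise $|x|=A<2n$.

The walk $count(n)$ computes $\rho(sweep(0,0))$ in the rounding mode, within a probe. If the result is $\top$, it returns $n$. Otherwise it does the same in the other two modes, and obtains $|x|$ modulo $2w$ and modulo $2w+1$. As $|x|<2n<2w(2w+1)$, these residues determine $|x|$, and hence $\min(|x|,n)$.

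It remains to bound the cost. In each pass that is executed, $A=O(n)$. By (∗), at most $A/w$ forks complete their left call with a number. Any other forks met occur in the rounding mode, and have their left calls in progress together when $\top$ first arises. By the initial test there are at most $n/w+1$ of them. So a pass meets $O(n/w)$ forks. Their probes add $\tilde O(n)$ steps, and the sum of $\mu+1$ over all races is $O(n)$.

Let $\gamma(n)$ be the supremum of the cost of $count_D(h)$ divided by $h$, over all trees and all $1\le h\le n$. We have shown that, for some absolute constants $C$ and $e$,

$$\gamma(n)\le C\,\gamma(\lceil\sqrt n\,\rceil)+C\log^e n\qquad(n>4).$$

For $n_i=2^{2^i}$ this gives $\gamma(n_i)\le C\gamma(n_{i-1})+C2^{ei}$. Hence $\gamma(n_i)=2^{O(i)}=\log^{O(1)}n_i$. The lemma follows, as $\gamma$ is monotone. ∎

### A.2 Splitting

We use a basic property of preorder:

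$$x[q]\text{ is on the path from }x\text{ to }x[n]\quad\text{iff}\quad q\le n<q+|x[q]|. \tag{1}$$

In that case $x[n]=x[q][n-q]$. So a walk standing at $x[q]$, with $q\le n$, can test whether it is on this path by calling $count(n-q+1)$.

*Proof of Lemma 5.2.* Outline: testing each edge of the path would cost too much. So we head for a nearer target, and test only the node at which we arrive. If that node is wrong then the right one has a much larger number, and this progress pays for the repair.

The walk $step(n)$, for $1\le n<|x|$, follows the first edge towards $x[n]$ and returns the number of the node reached. It computes $s=count_l(n)$. If $s=n$, it moves left and returns 1. Otherwise it moves right and returns $s+1$.

Let $N$ be the argument of $split$, $\lambda=\lceil\log_2N\rceil+1$, and $K=\lambda^2$. We define walks $adv_\ell(w,n)$ for $0\le\ell<\lambda$, $1\le w\le\min(n,2^\ell)$, $n\le N$ and $n<|x|$. Their task is:

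> Move to the first node on the path to $x[n]$ whose number $p$ is at least $w$, and return $p$.

Let $adv_0(1,n)=step(n)$. For $\ell\ge1$, the following auxiliary walk already performs this task, by (1).

```text
two_ℓ(w,n):
    p := adv_{ℓ-1}(⌈w/2⌉, n)
    if p < w then p := p + adv_{ℓ-1}(w-p, n-p)
    return p
```

The walk $adv_\ell(w,n)$ has two stages. Put $m=\min(n,Kw)$.

*Stage 1.* Within an $attempt$, call $two_\ell(w,m)$, which returns some $p'$. If the node reached is on the path to $x[n]$, keep it and return $p'$. This is correct, since the parent of the node has a number below $w$. Otherwise restore $x$.

*Stage 2.* Let $x[q]$ be the last node on the path to $x[n]$ with $q<w$. By (1), it is also on the path to $x[w-1]$. So for $1\le j\le w-1$, the node reached by $two_\ell(j,w-1)$ is on the path to $x[n]$ iff $j\le q$. Find $q$ by binary search, with each trial enclosed in $probe_1$. If $q>0$, move to $x[q]$ by $two_\ell(q,w-1)$. Return $q+step(n-q)$. This stage calls $two_\ell$ at most $\lambda$ times.

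Let $p$ be the result of $adv_\ell(w,n)$. We claim:

$$\text{if Stage 2 is entered then } p>m=Kw. \tag{2}$$

Assume $p\le m$. Then $p\le m\le n<p+|x[p]|$, so $x[p]$ is on the path to $x[m]$. It is the first node of that path with a number at least $w$. Hence Stage 1 reaches it and keeps it. So Stage 2 is entered only if $m<p\le n$, and then $m=Kw$. This proves (2). As $p'\le m$, it also shows that $p'\le p$ in both cases.

By Lemma 5.1 there is $H=\log^{O(1)}2N$ such that $adv_\ell(w,n)$ costs at most $Hn$, when the nested calls of $adv_{\ell-1}$ are excluded. We show by induction that its full cost is at most $G_\ell\,p+Hn$, where

$$G_0=0,\qquad G_\ell=(1+1/\lambda)\,G_{\ell-1}+4HK .$$

By the inductive hypothesis, the nested calls made by $two_\ell(j,n')$ with result $p''$ cost at most $G_{\ell-1}p''+2Hn'$. Since $w\le p$, those of Stage 1 cost at most

$$G_{\ell-1}p'+2HKw\ \le\ (G_{\ell-1}+2HK)\,p .$$

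By (2), those of Stage 2 cost at most

$$\lambda\,(G_{\ell-1}+2H)\,w\ \le\ (G_{\ell-1}+2H)\,p/\lambda .$$

The sum is at most $G_\ell\,p$, as required. Now $(1+1/\lambda)^\lambda<3$ gives $G_{\lambda-1}\le12\lambda HK$. So $adv_{\lambda-1}(\lceil N/2\rceil,N)$ costs $\tilde O(N)$.

Each move of this walk that is not undone is made by $step$, which knows its direction and the increase of the number. The walk can therefore record the last edge it has followed. That edge gives the required triple $(q,D,p)$. The walk $split(N)$ runs it three times within $probe_N$, once for each component. ∎

### A.3 Enumeration

*Proof of Proposition 5.3.* The successes of $enum$ must not pass through a cut, as the cut would remove the later ones. So they are produced by cut-free clauses, which consult stationary walks.

**Plans.** A *plan* at a node is a list of numbers and directions that leads to a target node. A number $i$ leads from $y$ to $y[i]$, and a direction leads to a child. To *normalize* a plan, repeat the following while it begins with a number $i$. If $i=0$, delete it. Otherwise replace it by the three items $q,\,D,\,i-p$, where $(q,D,p)=split(i)$.

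Normalizing is stationary and preserves the target. A normalized plan is either empty, and then we are at the target, or it begins with a direction $D$, and then its tail is a plan at the $D$-child.

Suppose we start with the plan $[n]$ and normalize at each node of the path to the target. A number $i$ is replaced by two numbers, each at most $i/2$. So the arguments of all the calls of $split$ sum to at most $n(1+\log_2n)$, and the total cost is $\tilde O(n)$.

**Marks.** For $n<|B|$ we recognize the first $n$ nodes of $B$ by passing *marks* downwards. A mark is *before*, *after*, or a plan. The root is marked $[n]$. A plan is normalized at its node, and the children are marked as follows.

| mark of the node | left child | right child |
|---|---|---|
| *before* | *before* | *before* |
| *after*, or the empty plan | *after* | *after* |
| $l$ followed by $\pi$ | $\pi$ | *after* |
| $r$ followed by $\pi$ | *before* | $\pi$ |

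A node is among the first $n$ iff its mark is *before* or a nonempty normalized plan.

**Rounds.** We define sets of nodes $\emptyset=E_{-1}\subseteq E_0\subseteq E_1\subseteq\cdots$. In round $i$ let $n=2^i$. If $count(n+1)\le n$ at the root, then $E_i$ is the whole of $B$ and this round is the last. Otherwise let $d$ be the largest number in $\{0,\dots,n\}$ such that at most $n$ nodes have level below $d$. Then $E_i$ consists of these nodes and of the first $n$ nodes of $B$.

We find $d$ by binary search. Each trial runs $count(n+1)$ on a truncated tree: the walk keeps track of the level, and treats as absent the left children whose level is too high. This slows each move by a polylogarithmic factor. So the search costs $\tilde O(n)$.

Each $E_i$ is closed under ancestors and has at most $2n$ nodes. It is described by a mark of the root and a level bound. For $\emptyset$ and for $B$ we take the marks *after* and *before*, with bound 0.

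ENUM consists of the clauses for the walks and of the following ones.

```prolog
enum(V,W)             :- round(V,go(start),W).
round(V,go(S),W)      :- setup(V,S,L,S1), choose(V,L,S1,W).
choose(V,L,_,W)       :- visit(V,L,W).
choose(V,_,S,W)       :- round(V,S,W).
visit(V,L,W)          :- inspect(V,L,I), branch(V,I,W).
branch(V,in(new,_,_),V).
branch(V,in(_,L,_),W) :- edge(l,V,V1), visit(V1,L,W).
branch(V,in(_,_,L),W) :- edge(r,V,V1), visit(V1,L,W).
```

Here `setup` and `inspect` are stationary walks. In round $i$, the datum `L` of a node holds its level, and its marks and the level bounds for $E_{i-1}$ and $E_i$.

The walk `setup` receives `S`, which gives $i$ and the description of $E_{i-1}$; the constant `start` stands for $i=0$. It returns the datum of the root. In `S1` it returns `stop` if the round is the last, and otherwise `go(S')`, where `S'` is the input for the next round.

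The walk `inspect` normalizes the plans in the datum. It returns `out` if the node is not in $E_i$. Otherwise it returns `in(F,Ll,Lr)`, where `Ll` and `Lr` are the data of the children. The flag `F` is `old` if the node is in $E_{i-1}$, and `new` if it is not.

So round $i$ visits the nodes of $E_i$ and their children, each once. It succeeds once for each node of $E_i\setminus E_{i-1}$. By Lemma 3.4, the only bindings of $V_0$ on such a branch come from the calls of `edge` in `branch`. The round takes $\tilde O(2^i)$ steps, and hence so do rounds $0,\dots,i$ together.

If $2^i\ge \mathit{df}(z)$ then clearly $z\in E_i$. The same holds if $2^i\ge \mathit{bf}(z)$. For then the level of $z$ is below $2^i$, and at most $2^i$ nodes have this level or a lower one, so $d$ exceeds the level of $z$. Thus $z$ is produced no later than in the first round with $2^i\ge\min(\mathit{df}(z),\mathit{bf}(z))$. Such a round exists unless an earlier one is the last, because $\mathit{bf}(z)$ is finite or the bound is vacuous.

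This leaves only the nodes with $\mathit{df}(z)=\mathit{bf}(z)=\infty$. They can occur when $B$ has an infinite path of right edges. To cover them, we add to each $E_i$ all the nodes at distance less than $i$ from the root, and keep this distance in the datum. There are fewer than $2^i$ such nodes, so all the bounds above remain valid, and every node now belongs to some $E_i$.

Finally, if $B$ is finite then the first round with $2^i\ge|B|$ is the last. ∎

*Proof of Theorem 5.4.* The term $v(1,[Q])$ and the procedure $edge$ of $\widehat P$ present a tree $B$. Its nodes are the pairs $(x,i)$, where $x$ is a node of $T$ and $1\le i\le k$. The left child of $(x,i)$ is $(y,1)$, if $C_i$ is applicable to $x$ and yields $y$. Its right child is $(x,i+1)$, if $i<k$. A left edge performs the unification of the corresponding edge of $T$, and a right edge binds no variable of $x$. The atom $done(W)$ accepts exactly the nodes $(x,1)$ where $x$ is a success. So Proposition 5.3 gives the correspondence in item 1, and item 4. Completeness of $\widehat T$ follows from that of LD-resolution.

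The level of $(x,i)$ is the depth of $x$, so $\mathit{bf}((x,1))=k\cdot \mathit{bf}(x)$. In the preorder of $B$ the nodes $(y,1)$ occur in the preorder of $T$, and $(y,i)$ never precedes $(y,1)$. So $\mathit{df}((x,1))\le k\cdot \mathit{df}(x)$. Also $|B|=k|T|$. This gives items 2 and 3.

For item 5, the inclusion $\mathcal M_P\subseteq\mathcal M_{\widehat P}$ follows from item 1. For the converse, call a ground term *good* if it is $v(i,G)$, where $G$ is a list of atoms from $\mathcal M_P$. Define a Herbrand interpretation as follows.

- The predicates of $P$ are interpreted as in $\mathcal M_P$.
- $done(W)$ holds iff $W$ is good.
- An atom $edge(D,V,W)$ holds iff $V$ is good or $W$ is not. The same applies to the atoms for `enum`, `round`, `choose`, `visit` and `branch` with first argument $V$ and last argument $W$.
- All other atoms hold.

The clauses for $edge$ are true in this interpretation because $\mathcal M_P$ is a model of $P$. The other clauses are true by inspection. So it is a model of $\widehat P$, and it contains $\mathcal M_{\widehat P}$. ∎

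### A.4 The lower bound

Let $P'$ be as in Theorem 4.1, with $b$ clauses, and let $U$ be the LD-tree for $P'$ and $t(X)$. The *pattern* of a node is the instance of $X$ computed by the derivation leading to it. The node *matches* a ground term $s$ if $s$ is an instance of its pattern. The nodes matching $s$ form a subtree $U_s$ containing the root.

The LD-tree for $t(s)$ is isomorphic to $U_s$, with the order and the successes preserved. This is a form of the lifting lemma [Apt97]. A sequence of clauses gives a derivation for $t(X)$ iff its equations between selected atoms and heads are solvable. It gives one for $t(s)$ iff they are solvable together with $X=s$.

Call $s$ *true* if $t(s)\in\mathcal M_{\rm EVAL}$. By the assumptions, a success node matches only true terms, and each true $s$ is matched by a success node in $seq(U)$. Let $\mathit{first}(s)$ be the earliest such node. For the query $t(s)$, Prolog visits all the nodes of $U_s$ preceding $\mathit{first}(s)$ before it produces any answer.

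A constant is *fresh* if it differs from `true` and does not occur in $P'$. We write $*$ for a fresh constant, a different one at each occurrence in a term.

**Lemma A.1.** Let a node match $s$.

1. It matches any term obtained from $s$ by replacing occurrences of $*$ with ground terms.
2. Assume that it also matches $s'$, and that at some position $s$ has `true` while $s'$ has $*$. Then it matches the term obtained from $s$ by putting $*$ at this position.

*Proof.* Item 1 holds because the pattern contains no fresh constants. For item 2, the pattern has a variable $Y$ at or above the given position. The value of $Y$ in $s'$ contains a constant that occurs only once in $s'$. So $Y$ occurs only once in the pattern, and its value may be changed freely. ∎

*Proof of Theorem 4.1.* A *block* with cells $c_1,\dots,c_m$ is the term $and(c_1,and(c_2,\dots,and(c_m,true)\dots))$. We use three kinds of blocks, for $v\in\{l,r\}^m$ and $1\le i\le m$.

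- In $A(v)$, cell $h$ is $or(true,*)$ if $v_h=l$, and $or(*,true)$ if $v_h=r$.
- $A(v,i)$ is $A(v)$ with cell $i$ replaced by $or(*,*)$.
- In $F_m(i)$, cell $i$ is $or(*,*)$ and all the other cells are $or(true,true)$.

Blocks of the first kind are true, and the others are not.

Put $m_j=2^j$. We choose indices $i_j\le m_j$ inductively. They determine contexts

$$Z_1[\,\cdot\,]=[\,\cdot\,],\qquad Z_{j+1}[\,\cdot\,]=Z_j[\,or(\,\cdot\,,F_{m_j}(i_j))\,].$$

For $v\in\{l,r\}^{m_j}$ let

$$s_j(v)=Z_j[or(*,A(v))],\qquad s_j(v,i)=Z_j[or(*,A(v,i))].$$

The term $s_j(v)$ is true and has size $\Theta(2^j)$, while $s_j(v,i)$ is not true. For $t(s_j(v))$, EVAL descends through $j$ first arguments, fails at $*$, and then evaluates $A(v)$. So it answers within $O(2^j)$ steps.

We now choose $i_j$. Say that a node *decides* $v$ if it matches $s_j(v)$ but none of the terms $s_j(v,i)$. By Lemma A.1(2), no node decides two different words $v$. The node $\mathit{first}(s_j(v))$ decides $v$, and the root does not. Let $u(v)$ be the first node deciding $v$ on the branch to $\mathit{first}(s_j(v))$. Its parent matches $s_j(v,i)$ for some $i$.

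The nodes $u(v)$ are distinct, so they have at least $2^{m_j}/b$ distinct parents. Hence there are an index $i_j$ and a set $W_j$ of at least $2^{m_j}/(b\,m_j)$ of these parents, each of which matches $s_j(v,i_j)$ for some $v$.

For any $v$ and $v'$, the term $s_{j+1}(v')$ is obtained from $s_j(v,i_j)$ by replacing occurrences of $*$. Namely, the leftmost one becomes $or(*,A(v'))$, and those in the cells of $A(v,i_j)$ other than cell $i_j$ become `true`. So, by Lemma A.1(1),

$$W_j\subseteq U_{s_{j+1}(v')}\quad\text{for every }v'. \tag{3}$$

Let $\tau_j$ be the greatest position in $seq(U)$ of a node $\mathit{first}(s_j(v))$. All the nodes of $W_j$ have positions below $\tau_j$. Also $\tau_j\ge2^{m_j}$, since the nodes $u(v)$ are distinct. Therefore $\tau_{j+1}>\tau_j$ for infinitely many $j$.

For such a $j$, take $s=s_{j+1}(v')$ with $\mathit{first}(s)$ at position $\tau_{j+1}$. By (3), Prolog visits all the nodes of $W_j$ before its first answer to $t(s)$. As $|s|=\Theta(m_j)$, their number is at least $2^{\varepsilon|s|}$ for an absolute $\varepsilon>0$ and all large $j$. This proves item 2.

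For item 1, we have just seen that infinitely many nodes of $seq(U)$ match terms with main symbol $or$. The same holds for $and$. Indeed, by Lemma A.1(2), a success node cannot match two different blocks $A(v)$ of equal length, as it would then match a term that is not true.

So $U$ is infinite. Let $u$ be a node of its leftmost infinite branch. All but finitely many nodes of $seq(U)$ are descendants of $u$. Hence $u$ matches both an $or$-term and an $and$-term, and its pattern is a variable. Thus the whole branch lies in $U_s$ for each ground $s$. For a non-ground $s$, an infinite derivation for a ground instance of $t(s)$ lifts to one for $t(s)$. ∎

## References

[Apt97] K. R. Apt. *From Logic Programming to Prolog*. Prentice-Hall, 1997.

[Dra16] W. Drabent. Proving completeness of logic programs with the cut. arXiv:1602.08778, 2016.

[DW90] S. K. Debray and D. S. Warren. Towards banishing the cut from Prolog. *IEEE Trans. Software Eng.*, 16(3), 1990.

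[ES81] S. Even and Y. Shiloach. An on-line edge-deletion problem. *J. ACM*, 28(1), 1981.

[HFBM18] J. Hemann, D. P. Friedman, W. E. Byrd, and M. Might. A simple complete search for logic programming. In *Technical Communications of ICLP 2017*, OASIcs 58, 2018.

[HLL+19] M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau, and N. R. Sturtevant. Iterative budgeted exponential search. In *IJCAI*, 2019. arXiv:1907.13062.

[HLL20] D. Hillerström, S. Lindley, and J. Longley. Effects for efficiency: asymptotic speedup with first-class control. *Proc. ACM Program. Lang.*, 4(ICFP), 2020. arXiv:2007.00605.

[HML24] M. V. Hermenegildo, J. F. Morales, and P. Lopez-Garcia. Teaching pure LP with Prolog and a fair search rule. CEUR Workshop Proceedings 3799, 2024.

[KBFS08] O. Kiselyov, W. E. Byrd, D. P. Friedman, and C.-c. Shan. Pure, declarative, and constructive arithmetic relations (declarative pearl). In *FLOPS*. Springer, 2008.

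[Kor85] R. E. Korf. Depth-first iterative-deepening: an optimal admissible tree search. *Artificial Intelligence*, 27(1), 1985.

[KSFS05] O. Kiselyov, C.-c. Shan, D. P. Friedman, and A. Sabry. Backtracking, interleaving, and terminating monad transformers. In *ICFP*, 2005.

[NK16] U. Neumerkel and S. Kral. Indexing dif/2. arXiv:1607.01590, 2016.

[Pip97] N. Pippenger. Pure versus impure Lisp. *ACM Trans. Program. Lang. Syst.*, 19(2), 1997.

[Sti88] M. E. Stickel. A Prolog technology theorem prover: implementation by an extended Prolog compiler. *J. Automated Reasoning*, 4(4), 1988.

[vEB77] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Information Processing Letters*, 6(3), 1977.
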